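# Short Regret Proofs for Online Pricing in Multi-User Multi-Item Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider who sells $M$ items to $N$ users over $T$ rounds must learn their valuations from purchase decisions alone. For markets with load $L$, Erginbas, Courtade, Ramchandran and Phade (2023) give regret bounds of $O(NM\log\log(LT))$ under fixed valuations and $\widetilde O(\sqrt{NMLT})$ under random experiences and under random valuations. How much analysis do these guarantees require? We derive all three from one inequality for the selection of offers and one short argument per model: a telescoping sum, a price bound that only moves down, and the completion of a square. We recover the precise bounds of that work, and improve them in both random models. The only outside tools are Hoeffding's lemma and Ville's inequality.

## 1 Introduction

An online marketplace has to decide who is offered each item and what to charge for it. These decisions interact, since an item offered to one user is unavailable to the others, and the price determines what the provider learns. Erginbas et al. (2023), abbreviated ECRP below, formalize this problem. Their main result is a regret guarantee in three parts, one for each valuation model (their Theorems 1, 3 and 5).

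Each part of their analysis has its own bookkeeping. Under fixed valuations, the search is divided into epochs. Under random experiences, a two-sided interval is bisected on an exponential schedule, its width is controlled by a recursion, and offer counts are compared with purchase counts. Under random valuations, all confidence widths that ever occur are sorted, and the entries above each level are counted using sorted price gaps. We show that the three rates can be obtained without any of these steps.

### 1.1 Our contributions

- **Fixed valuations.** We use a price that depends only on the current interval. The losses from accepted search offers then telescope to a constant, and no epochs are needed.

- **Random experiences.** We price slightly below an upper bound and lower that bound after a rejection. Rejections are rare because the bound can fall by at most one in total. There is no lower endpoint, bisection, schedule or recursion.

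- **Random valuations.** We keep the algorithm of ECRP. We bound its regret once from above and once from below, and subtract. We never bound the number of times any particular price is used.

ECRP state their fixed-valuation bound with an explicit constant, which we also verify for their algorithm. That verification follows the known epoch count, and we claim no simplification for it. Their lower bounds are separate results that we do not revisit.

## 2 Related work

**Posted pricing for a single item.** Kleinberg and Leighton (2003) introduced the search with $O(\log\log T)$ regret for a fixed valuation. They also introduced the price grid and the quadratic estimate in Lemma 7 for random valuations. Our search is a variant of theirs. The exponent $3/2$ appears in the bucket sizes of Paes Leme and Schneider (2018), who also use telescoping potentials for the symmetric loss. Here we use it without buckets.

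**Descending prices and learning buyers.** Lowering the price only after a rejection is the Monotone rule that Amin et al. (2013) analyze for a fixed valuation. Guo et al. (2023) use confidence margins to price for buyers who learn from public reviews. Our second algorithm combines these ideas in a setting where experiences are private. Its margins avoid a factor of $\sqrt{\log T}$ by the peeling method of Audibert and Bubeck (2009).

**Combinatorial bandits.** Optimistic selection of a feasible set is standard (Kveton et al., 2015), and ECRP use the calculation in Lemma 5. The idea of comparing the clairvoyant benchmark with mean valuations is also theirs. Playing an upper bound on regret against a lower bound in terms of gaps is the self-bounding technique (Wei and Luo, 2018; Zimmert et al., 2019). We apply it to the gaps between prices, so no gap between allocations is needed. We know of no proof of the three market guarantees other than that of ECRP, and we assume none of their lemmas.

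## 3 Problem setting

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\wedge$ and $\vee$ for minimum and maximum. Logarithms are natural unless a base is shown. A *pair* $e=(u,i)$ consists of a user and an item.

At round $t\in[T]$, the provider sees the available items $\mathcal E^t$ and the demand $d_u^t$ of each user. These sequences are arbitrary and fixed. A set of pairs is *feasible* if it uses only available items, uses each item at most once, and uses each user $u$ at most $d_u^t$ times. Let $\mathcal X^t$ be the family of feasible sets. Each has size at most the *load*
$$L=\max_t\Big(|\mathcal E^t|\wedge\sum_u d_u^t\Big),$$
and we assume $L\ge1$. Throughout, we write
$$D=NM,\qquad H=LT.$$
Thus there are $D$ pairs, and any policy makes at most $H$ offers.

The provider chooses $X^t\in\mathcal X^t$ and a price $p_e^t\ge0$ for each $e\in X^t$. An offer is accepted exactly when the hidden valuation $v_e^t\in[0,1]$ is at least its price. The provider observes the decision and earns $r_e^t=p_e^t\mathbb 1\{v_e^t\ge p_e^t\}$.

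**Definition 1.** *The revenue and the regret of a policy are*
$$\mathrm{REV}=\sum_{t=1}^T\sum_{e\in X^t}r_e^t,\qquad \mathcal R=\mathrm{OPT}-\mathrm{REV},$$
*where the benchmark* $\mathrm{OPT}\le H$ *is specified for each model in Section 4.*

For a vector $\boldsymbol\mu=(\mu_e)$ of values, we also define
$$V(\boldsymbol\mu)=\sum_{t=1}^T\max_{X\in\mathcal X^t}\sum_{e\in X}\mu_e .$$

### 3.1 Summary of results

Table 1 compares the guarantees. In the random models, they hold with probability at least $1-\delta$ for a given $\delta\in(0,1/2]$. In the last row, the constants in both columns depend on the revenue functions, through the numbers $c$ and $C$ of Lemma 7.

**Table 1:** Upper bounds on the regret.

| Model | Stated by ECRP | Proved here |
|---|---|---|
| Fixed valuations | $2D\log_2\log_2H+1$ | $D(4+\log_{3/2}\log_2(4H))+1$, and the bound on the left for $H\ge3$ |
| Random experiences | $O(\sqrt{DH\log(D/\delta)}+D\log T)$ | $19\sqrt{DH(1+\log(D/\delta))}$ |
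| Random valuations | $O(\sqrt{DH\log H}\,\log(DT/\delta))$ | $O(\sqrt{DH\log(DT/\delta)})$ |

## 4 Methodology

All of the algorithms select offers as in ECRP. Each pair carries an index $b_e\in[0,1]$, whose value at the start of round $t$ is $b_e^t$. The provider solves the matching problem
$$X^t\in\arg\max_{X\in\mathcal X^t}\sum_{e\in X}b_e^t. \tag{1}$$
It therefore suffices to describe how a single pair is priced when it is selected, and how its index changes.

We call $b_e^t-r_e^t$ the *slack* of an offer and write $W$ for the total slack of all offers. When the indices are optimistic, $W$ bounds the regret (Lemma 5).

### 4.1 Pricing under fixed valuations

**Assumption 1.** *Each pair has a constant valuation $v_e^t=\mu_e\in[0,1]$.*

The benchmark is $\mathrm{OPT}=V(\boldsymbol\mu)$. We keep an interval $[a,b]$ that contains $\mu_e$, and probe at a distance of order $(b-a)^{3/2}$ from its lower end. An exponent above one makes rejections shrink the interval doubly exponentially. An exponent below two makes the losses from acceptances summable.

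> **Algorithm 1** Offerings with power steps
>
> Each pair starts with $a=0$ and $b=1$. When (1) selects the pair:
> 1. Let $w=b-a$. Post $p=a+\frac12w^{3/2}$ if $w>1/H$, and $p=a$ otherwise.
> 2. On acceptance, set $a\leftarrow p$. On rejection, set $b\leftarrow p$.

**Theorem 1** (Fixed valuations). *Under Assumption 1, Algorithm 1 satisfies*
$$\mathcal R\le NM\big(4+\log_{3/2}\log_2(4LT)\big)+1 .$$

*Proof.* See Appendix B.1. □

This gives the rate $O(NM\log\log(LT))$, with leading coefficient $1/\log_2(3/2)<1.71$ in base two. The explicit bound of ECRP is smaller for moderate $LT$, so we prove it too. Their algorithm keeps a step $\beta$ for each pair, initially $1/2$. It posts $a+\beta$ if $w\ge1/H$ and $a$ otherwise. It then updates the interval as above, and squares $\beta$ if the new width is at most $\beta$.

**Theorem 2** (Explicit constant). *Under Assumption 1, if $LT\ge3$, the algorithm of ECRP satisfies*
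$$\mathcal R\le2NM\log_2\log_2(LT)+1.$$

*Proof.* See Appendix B.2. □

The condition $LT\ge3$ is necessary. The formula is undefined for $LT=1$. For $L=1$ and $T=2$, take one user and three items. Give value zero to the two items that the algorithm tries and value one to the third. The regret is then $2$, whereas the formula gives $1$.

### 4.2 Pricing under random experiences

**Assumption 2.** *Successive purchases of pair $e$ produce i.i.d. experiences $z_{e,1},z_{e,2},\ldots\in[0,1]$ with mean $\mu_e$. After $m\ge1$ purchases, the valuation is the average $\bar z_{e,m}$ of the first $m$ experiences. The initial valuation $\bar z_{e,0}\in[0,1]$ is arbitrary.*

Here $\mathrm{OPT}$ is the largest revenue of any feasible sequence of offers and prices chosen with knowledge of all the $z_{e,m}$. Experiences are indexed by purchase, as the benchmark analysis of ECRP implicitly requires. If they were indexed by round, a clairvoyant seller could time sales so that users had only good experiences.

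Our algorithm uses a margin $\varepsilon_m$ that covers the error $|\bar z_{e,m}-\mu_e|$. Define
$$\ell=1+\log(D/\delta),\qquad \lambda=\sqrt{D\ell/H},\qquad m_j=\frac{\ell+j}{(2^j\lambda)^2}\quad(j=0,1,\dots).$$
Set $\varepsilon_0=1$. For $m\ge1$, set $\varepsilon_m=2^j\lambda$, where $j$ is the least index with $m\ge m_j$.

> **Algorithm 2** Offerings with a descending bound
>
> Each pair starts with $b=1$ and $m=0$. When (1) selects the pair:
> 1. Post $p=(b-2\varepsilon_m)\vee0$.
> 2. On acceptance, set $m\leftarrow m+1$. On rejection, set $b\leftarrow b-\varepsilon_m$.

**Theorem 3** (Random experiences). *Under Assumption 2, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathcal R\le19\sqrt{NMLT\,\big(1+\log(NM/\delta)\big)} .$$

*Proof.* See Appendix C.2. □

**Remark.** Some change to the printed algorithm of ECRP is needed to attain their stated bound. Take $N=M=L=1$ and let all valuations equal one. For large $T$, their algorithm posts a price of at most $1-\sqrt{8\log T/T}$ in all but $O(\log T)$ rounds. Its regret is therefore $\Omega(\sqrt{T\log T})$, while the stated bound is $O(\sqrt T)$ for fixed $\delta$. Their proof instead uses the radius $\sqrt{8\log(NM/\delta)/m}$ simultaneously for all $m$, which the law of the iterated logarithm rules out for nonconstant experiences. Theorem 3 shows that the stated bound is nevertheless achievable.

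### 4.3 Pricing under random valuations

**Assumption 3.** *The valuations $v_e^t\in[0,1]$ are independent, with a distribution that depends only on $e$.*

Let $\psi_e(p)=p\,\mathbb P(v_e^t\ge p)$ be the expected revenue at price $p$. We make the same regularity assumption as ECRP.

**Assumption 4.** *Each $\psi_e$ is maximized at a single point $p_e^*\in(0,1)$, where it has a strictly negative second derivative.*

With $\mu_e=\psi_e(p_e^*)$, the benchmark is $\mathrm{OPT}=V(\boldsymbol\mu)$.

> **Algorithm 3** Offerings on a price grid (ECRP), with an integer $K\ge1$ and a real $B\ge1$
>
> For each pair $e$ and each $k\in[K]$, record the number $n$ of offers made at price $k/K$ and their average revenue $\widehat\psi$.
> 1. Let $b_{ek}=(\widehat\psi+B/\sqrt n)\wedge1$, with $b_{ek}=1$ if $n=0$. Let $b_e=\max_kb_{ek}$.
> 2. When (1) selects $e$, post a price $k/K$ with $b_{ek}=b_e$.

**Theorem 4** (Random valuations). *Under Assumptions 3 and 4, there are $c,C>0$, depending only on the revenue functions, such that with probability at least $1-2DKT\exp(-2B^2)$, Algorithm 3 satisfies*
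$$\mathcal R\le(2C+c)\frac{H}{K^2}+\frac{300}{c}B^2DK^2. \tag{2}$$
*In particular, for $B^2=1+\log(DT/\delta)$ and $K=\lceil(H/(DB^2))^{1/4}\rceil$, with probability at least $1-\delta$,*
$$\mathcal R=O\Big(\sqrt{NMLT\log(NMT/\delta)}\Big).$$

*Proof.* See Appendix D.2, which also treats the grid chosen by ECRP. □

## 5 Conclusion

Optimistic matching reduces each of the three market guarantees to a bound on the total slack. That bound follows from telescoping under fixed valuations, from the monotonicity of the index under random experiences, and from self-bounding under random valuations. Each algorithm solves one matching problem per round, as in ECRP.

## A Optimistic Selection of Offers

**Lemma 5.** *Let $\eta\ge0$. If $\mu_e\le b_e^t+\eta$ for all $e$ and $t$, then $V(\boldsymbol\mu)-\mathrm{REV}\le\eta H+W$.*

*Proof.* By (1), every $X\in\mathcal X^t$ satisfies
$$\sum_{e\in X}\mu_e\le\eta L+\sum_{e\in X}b_e^t\le\eta L+\sum_{e\in X^t}b_e^t.$$
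Maximize over $X$, sum over $t$, and subtract the revenue. □

## B Proofs for Pricing with Fixed Valuations

Both algorithms maintain $a\le\mu_e\le b$, so Lemma 5 gives $\mathcal R\le W$. An offer at price $a$ is accepted and has slack at most $1/H$, so these offers contribute at most $1$ in total. We call the other offers *probes* and bound their slack for a single pair.

### B.1 Proof of Theorem 1

Let $w$ and $w'$ be the widths of the interval before and after a probe.

An accepted probe has $w-w'=\frac12w^{3/2}$, so its slack is at most
$$w=\frac{2(w-w')}{\sqrt w}\le4\big(\sqrt w-\sqrt{w'}\big).$$
The width starts at $1$ and never increases. These slacks therefore sum to at most $4$.

A rejected probe has slack at most $1$ and gives $4/w'=(4/w)^{3/2}$. Since $\log_2(4/w)$ starts at $2$, just before the $n$-th rejection we have
$$(3/2)^n\le2\,(3/2)^{n-1}\le\log_2(4/w)\le\log_2(4H).$$
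Hence there are at most $\log_{3/2}\log_2(4H)$ rejections. Summing over the $D$ pairs proves the theorem. □

### B.2 Proof of Theorem 2

Put $y=\log_2\log_2H$ and $h=\lfloor y\rfloor$. The first two probes are bisections. If both are accepted, their total slack is $3/4$. Otherwise it is at most $3/2$, and $b\le3/4$ at any later probe.

The later steps are $\beta=2^{-2^j}$ with $j\ge2$. Step $\beta$ is used while the width falls from $\sqrt\beta$ to $\beta$ through multiples of $\beta$. Probing requires $\sqrt\beta\ge1/H$, so $j\le h+1$, and at most $h$ such steps are used. The accepted probes of one step have total slack at most
$$\beta+2\beta+\dots+(\beta^{-1/2}-1)\beta<\tfrac12.$$
A rejection ends the step and has slack $b$. The probes of one pair thus have total slack at most
$$\Big(\tfrac34+\tfrac32h\Big)\vee\Big(\tfrac32+\tfrac54h\Big).$$
For $h\ge2$ this is at most $2h\le 2y$. For $7\le H<16$ it equals $11/4<2y$. This proves the theorem for $H\ge7$.

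Finally, let $3\le H\le6$. If $D\ge2$, then $\mathcal R\le H\le4y+1$. If $D=1$, the regret is the sum of $\mu_e-r_e^t$ over the offers. The first two offers contribute at most $1$ in each of the cases $\mu_e<\frac12$, $\frac12\le\mu_e<\frac34$ and $\mu_e\ge\frac34$. Afterwards there is at most one rejection, and each acceptance contributes at most $1/4$. Hence $\mathcal R\le2+(H-3)/4\le2y+1$. □

## C Proofs for Pricing with Random Experiences

Write $S=\sqrt{DH\ell}$, so that $\lambda H=D\ell/\lambda=S$.

### C.1 Preliminary Lemma

**Lemma 6.** *(a) With probability at least $1-\delta$, we have $|\bar z_{e,m}-\mu_e|\le\varepsilon_m$ for all $e$ and all $m\ge0$.*

*(b) If nonnegative integers $n_e$ satisfy $\sum_en_e\le H$, then $\sum_e\sum_{m=0}^{n_e-1}\varepsilon_m\le6S$.*

*Proof.* (a) The case $m=0$ is trivial. By Hoeffding's maximal inequality (Appendix E), the probability that $|\bar z_{e,m}-\mu_e|>2^j\lambda$ for some $m\ge m_j$ is at most $2\exp(-2\ell-2j)$. The sum over $e$ and $j$ is at most $3D\exp(-2\ell)\le\delta$.

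(b) If $m\ge1$ and $\varepsilon_m=2^J\lambda$, then $\varepsilon_m-\lambda=\sum_{j<J}2^j\lambda$, and $m<m_j$ for each $j<J$. Therefore
$$\sum_{m\ge1}(\varepsilon_m-\lambda)\le\sum_{j\ge0}2^j\lambda\,m_j=\frac1\lambda\sum_{j\ge0}\frac{\ell+j}{2^j}=\frac{2\ell+2}{\lambda}\le\frac{4\ell}\lambda .$$
The terms with $m\ge1$ thus contribute at most $\lambda H+4D\ell/\lambda=5S$. Those with $m=0$ contribute at most $D\wedge H\le S$. □

### C.2 Proof of Theorem 3

We work on the event of Lemma 6(a).

*Rejections.* A rejected price is positive. It therefore equals $b-2\varepsilon_m$, and $m\ge1$. Moreover,
$$\mu_e\le\bar z_{e,m}+\varepsilon_m<p+\varepsilon_m=b-\varepsilon_m,$$
so the update preserves $b\ge\mu_e$. Each rejection lowers $b\in[0,1]$ by at least $\lambda$. Hence there are at most $D/\lambda\le S$ rejections in all, each with slack at most $1$.

*Acceptances.* A sale that follows $m$ earlier sales of the same pair has slack at most $2\varepsilon_m$. By Lemma 6(b), these slacks sum to at most $12S$. Lemma 5 now gives $V(\boldsymbol\mu)-\mathrm{REV}\le13S$.

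*The benchmark.* Under any plan, a sale of $e$ that follows $m$ earlier sales of $e$ earns at most $\bar z_{e,m}\le\mu_e+\varepsilon_m$. The sales of each round form a feasible set, so Lemma 6(b) gives $\mathrm{OPT}\le V(\boldsymbol\mu)+6S$.

Adding the last two bounds yields $\mathcal R\le19S$. □

## D Proofs for Pricing with Random Valuations

### D.1 Preliminary Lemma

**Lemma 7.** *There are $c,C>0$ such that, for all $e$ and all $p\in[0,1]$,*
$$c(p-p_e^*)^2\le\mu_e-\psi_e(p)\le C(p-p_e^*)^2.$$

*Proof.* The ratio $(\mu_e-\psi_e(p))/(p-p_e^*)^2$ tends to $-\psi_e''(p_e^*)/2>0$ as $p\to p_e^*$, and we give it this value at $p_e^*$. It is then positive and bounded on $[0,1]$. It is also lower semicontinuous, because $p\mapsto\mathbb P(v_e^t\ge p)$ is upper semicontinuous. It therefore has a positive minimum. Take the worst constants over the finitely many pairs. □

### D.2 Proof of Theorem 4

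Call $\alpha=(e,k)$ an *arm*. Let $\psi_\alpha=\psi_e(k/K)$ and $\Delta_\alpha=\mu_e-\psi_\alpha$. Let $n_\alpha$ be the total number of uses of $\alpha$, and put $G=B\sum_\alpha\sqrt{n_\alpha}$.

Offers are chosen independently of the current valuations. The successive revenues of an arm can therefore be taken from an i.i.d. sequence in $[0,1]$ with mean $\psi_\alpha$. By Hoeffding's inequality and a union bound, with probability at least $1-2DKT\exp(-2B^2)$, the average of the first $n$ terms is within $B/\sqrt n$ of $\psi_\alpha$ for every $\alpha$ and every $n\in[T]$. We work on this event, on which
$$\Big|\mathrm{REV}-\sum_\alpha n_\alpha\psi_\alpha\Big|\le G. \tag{3}$$

*Upper bound.* We always have $b_\alpha\ge\psi_\alpha$, and some grid price lies within $1/K$ of $p_e^*$. Hence $\mu_e\le b_e^t+C/K^2$ by Lemma 7. At the $s$-th use of $\alpha$, the difference $b_e^t-\psi_\alpha$ is at most $1$ if $s=1$, and at most $2B/\sqrt{s-1}$ otherwise. In both cases it is at most $3B/\sqrt s$, so these differences sum to at most $6G$ over all offers. With (3) we get $W\le7G$, and Lemma 5 gives
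$$\mathcal R\le CH/K^2+7G. \tag{4}$$

*Lower bound.* The sets $X^t$ are feasible, so $\mathrm{OPT}\ge\sum_{\alpha=(e,k)}n_\alpha\mu_e$. By (3),
$$\mathcal R\ge\sum_\alpha n_\alpha\Delta_\alpha-G. \tag{5}$$

*Subtraction.* Subtract (5) from twice (4), and add the nonnegative quantity $(c/K^2)(H-\sum_\alpha n_\alpha)$ to the right side. Completing the square in each $\sqrt{n_\alpha}$ gives
$$\mathcal R-(2C+c)\frac H{K^2}\le\sum_\alpha\Big[15B\sqrt{n_\alpha}-\Big(\Delta_\alpha+\frac c{K^2}\Big)n_\alpha\Big]\le\frac{225B^2}4\sum_\alpha\frac1{\Delta_\alpha+c/K^2}.$$
By Lemma 7, the arms of one pair contribute to the last sum at most
$$\frac{K^2}c\sum_{k=1}^K\frac1{1+(k-Kp_e^*)^2}\le\frac{2K^2}c\sum_{j\ge0}\frac1{1+j^2}\le\frac{(2+\pi)K^2}c .$$
Since $225(2+\pi)/4<300$, this proves (2).

*Choice of parameters.* As $H\le DT$, the stated parameters satisfy $K\le T$. The failure probability is then at most $2DT^2\exp(-2B^2)\le\delta$. If $H\le DB^2$, then $\mathcal R\le H\le B\sqrt{DH}$. Otherwise rounding changes $K$ by a factor of at most two, and both terms of (2) are $O(B\sqrt{DH})$. □

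**Remark.** Inequality (2) also covers the grid of ECRP, which is $K=\lceil(H/(D\log H))^{1/4}\rceil$ for $H\ge3$. With $B^2=8\log(DKT/\delta)$, the same calculation gives
$$\mathcal R=O\Big(\sqrt{DH\log H}+\sqrt{DH/\log H}\,\log(DT/\delta)\Big),$$
which implies the bound in their Theorem 5. Their proof likewise lets $B$ depend on $\delta$. The value $B^2=8\log(DKT)$ in their pseudocode gives the same conclusion for every $\delta\ge2(DKT)^{-15}$.

## E Hoeffding's Maximal Inequality

Let $\bar z_m$ be the running averages of an i.i.d. sequence in $[0,1]$ with mean $\mu$. The only concentration result used above is that, for all real $n,x>0$,
$$\mathbb P\big(|\bar z_m-\mu|>x\text{ for some integer }m\ge n\big)\le2\exp(-2nx^2).$$

We recall its proof. Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E\exp(\theta(z-\mu))\le\exp(\theta^2/8)$ for real $\theta$ and any $z\in[0,1]$ with mean $\mu$. Hence $Y_m=\exp(4xm(\bar z_m-\mu)-2mx^2)$ is a nonnegative supermartingale with $Y_0=1$. Ville's inequality (Ville, 1939) states that such a process ever reaches a level $A>0$ with probability at most $1/A$. If $\bar z_m-\mu>x$ for some $m\ge n$, then $Y_m>\exp(2nx^2)$. The lower deviation is symmetric. □
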